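# Tight Depth–Parameter Trade-off for Memorization using Sub-linear Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks can memorize $N$ input-label pairs with $o(N)$ parameters if the ratio $\Delta$ of the largest to the smallest distance between inputs is not too large. We determine, up to a constant factor, how many parameters ReLU networks need for this task in any fixed input dimension, for every $\Delta$ and every depth from $3$ to $N^{1/2-\eta}$. In particular, for $\Delta=N^\alpha$ with $\alpha\ge1$ and a fixed number of classes, $o(N)$ parameters suffice if and only if there are at least $\max\{3,2\lceil\alpha\rceil-1\}$ hidden layers. The construction also works for all sigmoidal activation functions. The lower bound holds even for architectures chosen after seeing the data.

## 1 Introduction

The size at which a network first fits its training set is central to current accounts of generalization (Belkin et al., 2019). For $N$ arbitrary input-label pairs, this size is $\Theta(N)$ parameters (Sontag, 1997; Yun et al., 2019). Park et al. (2021) showed that it falls to $O(N^{2/3})$ when no two inputs are extremely close, and Vardi et al. (2022) lowered it to about $\sqrt N$.

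These savings come from depth, but how much depth they require has remained open. To our knowledge, every sub-linear construction for general separated data has depth growing with $N$. The known lower bounds do not explain this. The VC-dimension leaves room for $N/\log N$ parameters at constant depth, and it does not depend on the separation. A linear lower bound is known only when inputs may be exponentially close (Siegel, 2023). We settle the question with a new construction and a matching lower bound.

### 1.1 Summary of results

We use the separation condition of Park et al. (2021).

**Definition 1.** A finite set $\mathcal X\subset\mathbb R^{d_x}$ is *$\Delta$-separated* if its Euclidean diameter is less than $\Delta$ times the smallest distance between two of its points. A set of pairs is $\Delta$-separated if its inputs are.

For $L$ hidden layers and $C$ classes, define

$$
k:=\Big\lceil \frac L2\Big\rceil,\qquad M:=\frac N{\log N},\qquad \rho:=k\Delta^{1/k},
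$$

$$
\Phi:=\min\Big\{N,\ \frac{M\log C}{k}+M\log\Big(1+\frac\rho M\Big)\Big\}.\tag{1}
$$

The first summand is the cost of storing the labels. The second is the cost of telling the inputs apart.

**Theorem 1 (Informal).** *A fully-connected sigmoidal or ReLU network with $L\ge3$ hidden layers and $O(\Phi)$ parameters can memorize every $\Delta$-separated set of $N$ pairs.*

**Theorem 2 (Informal).** *Some $\Delta$-separated set of $N$ pairs forces every ReLU or hard tanh network with $L$ hidden layers to use $\Omega(\Phi)$ parameters.*

For example, fix $C$ and $L\ge3$, and let $\Delta=N^\alpha$ with $\alpha\ge1$.

| Separation | Optimal number of parameters |
|---|---|
| $\alpha<\lceil L/2\rceil$ | $\Theta(N/\log N)$ |
| $\alpha=\lceil L/2\rceil$ | $\Theta(N\log\log N/\log N)$ |
| $\alpha>\lceil L/2\rceil$ | $\Theta(N)$ |

Three hidden layers therefore give sub-linear memorization up to $\Delta=N^2$, and each further pair of layers gains exactly one power of $N$. On the other hand, at any fixed depth, a polynomially large $\Delta$ already makes memorization as expensive as it is for arbitrary inputs.

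The formula also shows how far the main theorem of Park et al. (2021) can be improved. For fixed $C$ and $w\in(2/3,1)$, they reach $O(N^w+\log\Delta)$ parameters with $O(N^{2-2w}/\log N+\log\Delta)$ layers. The optimal depth for $O(N^w)$ parameters is $\Theta\big((N^{1-w}+\log\Delta)/\log N\big)$ (Corollary 4).

**Organization.** Section 2 reviews earlier results, and Section 3 fixes notation. Section 4 gives the formal statements. Sections 5 and 6 prove the two theorems from lemmas established in the appendices. Section 7 concludes.

## 2 Related works

**Sufficient number of parameters at a given depth.** For $2\le t\le\sqrt N$, Vardi et al. (2022) obtain depth $O(t\log R/\sqrt{\log t})$ and $O(N\log R/(t\sqrt{\log t}))$ parameters, where $\log R=\Theta(\log(N\Delta C))$. Yang and Yang (2026) construct networks of width $\omega$ with $\omega^2L^2\log\omega=O(N\log(\Delta C))$. At polynomial width, this amounts to $O(N\log(\Delta C)/(L\log N))$ parameters. They prove optimality when $\log\Delta$ and $\log C$ are both of order $\log N$. Their bound is not sub-linear at constant depth. For fixed $C$, it exceeds the first summand of (1) by a factor of order $\log\Delta$.

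**Necessary number of parameters.** The VC-dimension bound of Bartlett et al. (2019) gives $\Omega(N/(L\log N))$ parameters. At constant depth, this order is attained on special high-dimensional sets (Maass, 1994). Siegel (2023) proves that $\Omega(N)$ parameters are needed at any depth when $\Delta\ge e^{cN}$. Yang and Yang (2026) add the bound $\omega^2L^2=\Omega(\min\{N,\log^2\Delta\})$.

Our lower bound uses Siegel's family of datasets and his double counting. His count of sign patterns loses a factor exponential in the number of parameters times the number of neurons. We replace the number of neurons by $O(L\log N)$, which makes the argument tight. The step that reduces this count to few polynomial constraints is standard in real algebraic geometry (Karpinski and Macintyre, 1997; Basu et al., 2006).

**Benefits of depth and borrowed techniques.** Telgarsky (2016) separates depths by counting linear pieces, and Bartlett et al. (2019) bound this count by a number of paths. Gribonval et al. (2022) observed that, for a given number of weights, only every second layer raises the exponent of this count.

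Our construction uses the reduction to threshold and identity neurons from Park et al. (2021), and the extraction of many bits per layer from Bartlett et al. (2019). Shifting blocks of keys into a common table goes back to Tarjan and Yao (1979), and Park et al. use shifts to compress their inputs. We also use hashing by random tables (Carter and Wegman, 1979) and sparse sets that contain a translate of every small set (Alon et al., 2009).

## 3 Problem setup

Logarithms have base $2$, and $[n]:=\{0,\dots,n-1\}$. We write $\mathrm{STEP}(t):=\mathbf 1[t\ge0]$ and $\mathrm{ID}(t):=t$.

A *fully-connected $\sigma$ network* with $L$ hidden layers alternates $L+1$ affine maps with coordinatewise applications of $\sigma$, and has one output. Every entry of these maps counts as a parameter, including zeros. In a *STEP+ID network*, each hidden neuron uses one of these two functions.

The lower bound concerns the larger class of *general $\sigma$ networks*. Such a network is given by any directed acyclic graph, with a weight on each edge, a bias at each neuron, and an affine output neuron. It has at most $L$ hidden layers if no path contains more than $L$ hidden neurons. Sparse layers and skip connections are thus allowed.

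**Definition 2.** A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it has distinct finite limits at $\pm\infty$ and is continuously differentiable, with nonzero derivative, at some point. It is *piecewise linear* if it is continuous, is not affine, and has finitely many affine pieces.

ReLU is piecewise linear, and hard tanh belongs to both classes.

**Definition 3.** An architecture *can memorize* $\mathcal X$ with labels $y:\mathcal X\to[C]$ if, for each $\varepsilon>0$, some choice of its parameters gives $|f(x)-y(x)|\le\varepsilon$ on $\mathcal X$.

We fix $\eta\in(0,1/2)$. Unless stated otherwise, implicit constants depend only on $\eta$, $d_x$ and $\sigma$. In the proofs, we may therefore assume that $N$ is large.

## 4 Main results

### 4.1 Optimal number of parameters at each depth

In both theorems, $2\le C\le N$, $3\le L\le N^{1/2-\eta}$, $\Delta>1$, and $\Phi$ is given by (1).

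**Theorem 1.** *Let $\sigma$ be sigmoidal or piecewise linear. There is a fully-connected $\sigma$ architecture with $L$ hidden layers and $O(\Phi)$ parameters that can memorize every $\Delta$-separated set of $N$ pairs in $\mathbb R^{d_x}\times[C]$. For piecewise linear $\sigma$, the memorization is exact.*

**Theorem 2.** *Let $\sigma$ be piecewise linear, and suppose that $\mathbb R^{d_x}$ contains a $\Delta$-separated set of $N$ points. Then there is a $\Delta$-separated set of $N$ pairs in $\mathbb R^{d_x}\times[C]$ with the following property: every general $\sigma$ network with at most $L$ hidden layers and error below $1/2$ on each pair has $\Omega(\Phi)$ parameters.*

### 4.2 Depth required for sub-linear memorization

In the next two statements, $\sigma$ is piecewise linear, and constants may also depend on the quantities declared fixed.

**Corollary 3.** *Fix $C\ge2$, $L\ge1$ and $\alpha\ge1$. Networks with $L$ hidden layers and $o(N)$ parameters can memorize all $N^\alpha$-separated sets of $N$ pairs if and only if $L\ge\max\{3,2\lceil\alpha\rceil-1\}$.*

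*Proof.* For $L\ge3$, substituting $\rho=kN^{\alpha/k}$ into (1) gives the table in Section 1.1. For $L\le2$, a network with $W$ parameters has $O(W)$ pieces along a coordinate axis, by Lemma 8 below. Alternating labels on $N$ equally spaced points then force $W=\Omega(N)$. ∎

**Corollary 4.** *Fix $w\in(1/2,1)$. Let $2\le C\le N$ and $\log N\le\log\Delta\le N^{1/2-\eta}$. The least depth at which $O(N^w)$ parameters memorize all $\Delta$-separated sets of $N$ pairs is*

$$\Theta\Big(\frac{N^{1-w}\log C+\log\Delta}{\log N}\Big).$$

*Proof.* After decreasing $\eta$, all depths from $3$ up to this order are covered by the theorems, and $L\le2$ is excluded as above. If $\Phi=O(N^w)$, the first summand of (1) forces $k=\Omega(N^{1-w}\log C/\log N)$. The second forces $\rho\le M$, and hence $k\ge\log\Delta/\log N$. Conversely, let $k$ be a large constant multiple of the displayed quantity. Then $k\le\sqrt N$ and $\Delta^{1/k}\le N^{w-1/2}$, so both summands are $O(N^w)$. ∎

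### 4.3 Discussions on Theorems 1 and 2

**Sharpness of the transition.** Fix $C$ and $\xi\in(0,1)$. Suppose that $\alpha:=\log\Delta/\log N$ tends to infinity and is $N^{o(1)}$. At depth $(2-\xi)\alpha$, formula (1) gives $\Theta(N)$ parameters. At depth $(2+\xi)\alpha$, it gives $\Theta(N/\log\Delta)$. An arbitrarily small relative increase in depth thus saves a factor of order $\log\Delta$.

**Large input dimension.** Park et al. (2021) show that any $N$ points admit a unit vector $u$ with $|u^\top(x-x')|\ge N^{-2}\sqrt{8/(\pi d_x)}\,\|x-x'\|_2$ for all pairs. One extra layer with a single neuron therefore reduces the problem to $N^2\sqrt{d_x}\Delta$-separated scalars. Hence, if $\log(d_x\Delta)\le N^{1/2-\eta}$, then $O(d_x+N^w)$ parameters and $O((N^{1-w}\log C+\log(d_x\Delta))/\log N)$ layers suffice, with constants independent of $d_x$.

**Scope of the lower bound.** Since hard tanh is sigmoidal, no theorem covering all sigmoidal functions can improve on Theorem 1. We do not prove a matching lower bound for the logistic function or tanh.

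## 5 Network construction for proof of Theorem 1

### 5.1 Proof outline

Consider first three hidden layers, binary labels, and scalar inputs in $[0,\Delta)$ that are at least $1$ apart. Given a budget $W$, cut the line into $O(W)$ groups, each of length at most $\Delta/W$ and with at most $m=N/W$ points. The network computes $D(x+\tau(x))$, where $\tau$ is constant on each group and $D$ is a step function that we call the *dictionary*.

Let $D$ equal $1$ on each unit interval independently with probability $p\approx\min\{1/2,W^2/\Delta\}$. Then it has only $O(W)$ jumps on the relevant range. A given shift labels a whole group correctly with probability at least $p^m$. Polynomially many shifts are available, so one succeeds if $m\log(1/p)\le c\log N$. This is the source of the logarithm in (1).

In a deeper network, wide and narrow layers alternate, and most wide layers remove one digit of the input. The shift makes the data use only a sparse set of digit values, so no neurons are spent on the other values. The same layers decode about $k$ dictionary shifts per group.

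These two tasks must run simultaneously, because losing a constant fraction of the layers would change the exponent of $\Delta$. We let the narrow layers widen only near the output, so that decoding costs a constant factor per layer on average.

In higher dimensions, a projection may bring inputs close together. We show that the extra information needed to resolve them is $O(N)$ bits in total, apart from a few crowded intervals that can be treated separately.

### 5.2 Constructing target network

A *cell* is an interval $[a,a+1)$ with $a\in\mathbb Z$. Given a finite $\mathcal Z\subset\mathbb R$ and a cell $I$, let $s_I$ be the least integer $s\ge0$ such that distinct points of $\mathcal Z\cap I$ are at least $2^{-s}$ apart. The *load* of $I$ is $|\mathcal Z\cap I|+s_I$. The load of a union of cells is the sum of their loads.

**Projecting inputs to scalars.** The following lemma is proved in Appendix A.

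**Lemma 5.** *Let $\mathcal X\subset\mathbb R^{d_x}$ consist of $N$ points at pairwise $\ell_\infty$ distance at least $1$. Let $k,b,m$ be positive integers with $m\le kb$, and put $\Gamma:=\lceil mN^{1-1/d_x}\log N\rceil$. There are $g\in[0,1]^{d_x}$ and a union $\mathcal M$ of $O(N/m)$ cells such that $z(x):=g^\top x$ is injective on $\mathcal X$ and the following hold.*

*(a) For the set $\{k^2z(x):z(x)\notin\mathcal M\}$, each cell has load at most $b$, and the total load is $O(N)$.*

*(b) After $O(N/m)$ points are discarded, the numbers $\Gamma z(x)$ lie in distinct cells.*

**Mapping scalars to labels.** The main part of the construction is the next lemma, proved in Appendix B.

**Lemma 6.** *Let $N$ be large, and let $k,q,\mu,b,m,C$ be positive integers with*

$$2\le k\le N,\qquad N^\eta\le q\le N,\qquad b\le m\le\lceil k/4\rceil b,\qquad(4C)^b\mu^m\le N^{\eta/8}.\tag{2}$$

*Let $\mathcal U$ be a union of $G$ disjoint intervals $[a,a')$ with integer endpoints and total length at most $(\mu q/22)^k$. Let $\mathcal Z\subset\mathcal U$ have at most $N$ points, total load $V$, and load at most $b$ in each cell.*

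*Then, for any $y:\mathcal Z\to[C]$ and any finite $\mathcal Z_0\subset\mathbb R\setminus\mathcal U$, some fully-connected STEP+ID network with $2k-1$ hidden layers and $O(G+V/m+kq)$ parameters equals $y$ on $\mathcal Z$ and $0$ on $\mathcal Z_0$. Its widths can be chosen to depend only on $\eta,N,k,q$ and an upper bound on $G+V/m$.*

**Changing the activation function.**

**Lemma 7.** *On a finite set of inputs, a STEP+ID network can be approximated arbitrarily well by a $\sigma$ network of the same architecture if $\sigma$ is sigmoidal. If $\sigma$ is piecewise linear, it can be reproduced exactly with twice the widths.*

*Proof.* The first statement is proved by Park et al. (2021, Section 5.2). For the second, ID is obtained by scaling the input into a piece of nonzero slope. Near a breakpoint $\beta$, we have $\sigma(\beta+t)=\sigma(\beta)+at+a'\max\{t,0\}$ with $a'\ne0$. Thus
$$\sigma(\beta+t+\varepsilon)-\sigma(\beta+t)=a\varepsilon+a'\varepsilon\,\mathrm{STEP}(t)$$
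for small $\varepsilon>0$ and small $t\notin(-\varepsilon,0)$. After scaling, this gives STEP on any finite set. ∎

**Proof of Theorem 1.** By Lemma 7, it suffices to build a STEP+ID network. We use $2k-1$ hidden layers, and append a layer with one ID neuron if $L$ is even.

Placing $O(1)$ networks of a common architecture side by side multiplies the number of parameters by $O(1)$. Writing the labels in base $\lfloor N^{\eta/32}\rfloor$, we may therefore assume $C\le N^{\eta/32}$.

Let $K$ be a large constant. If $K\Phi>N$, one layer of $N$ thresholds along a generic direction, followed by ID neurons, is enough. Otherwise, set

$$q:=\Big\lceil\frac{K\Phi}k\Big\rceil,\qquad\mu:=\Big\lceil\frac\rho\Phi\Big\rceil,\qquad b_0:=\Big\lfloor\frac{\eta\log N}{16\log(4C)}\Big\rfloor,\qquad m_0:=\Big\lfloor\frac{\eta\log N}{16\log\mu}\Big\rfloor,$$

with $m_0:=\infty$ if $\mu=1$. Put $m:=\min\{m_0,\lceil k/4\rceil b_0\}$ and $b:=\min\{m,b_0\}$.

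*Checking (2).* If $\rho\le M$, then $\log(1+\rho/M)\ge\rho/M$, so $\Phi\ge\rho$ and $\mu=1$. If $\rho>M$, then $\Phi\ge M$ and $\mu\le1+\rho/M$. In both cases, $\log\mu\le\Phi/M$. For $K\ge16/\eta$, this gives $m_0\ge1$ and $m_0=\Omega(N/\Phi)$.

We also have $b_0\ge1$ and $kb_0=\Omega(k\log N/\log C)=\Omega(N/\Phi)$. Moreover, $\Phi/k\ge N/(k^2\log N)\ge N^\eta$. Hence (2) holds, and

$$N/m+kq=O(\Phi),\qquad\mu q\ge K\Delta^{1/k}.\tag{3}$$

Scale the inputs so that their smallest Euclidean distance is $\sqrt{d_x}$, and translate them into $[0,\sqrt{d_x}\Delta)^{d_x}$. Lemma 5 now applies, and $z(x)\in[0,d_x^{3/2}\Delta)$. We add up three networks.

*Points with $z(x)\notin\mathcal M$.* Apply Lemma 6 to their values $k^2z(x)$, with
$$\mathcal U:=k^2\big([0,\lceil d_x^{3/2}\Delta\rceil)\setminus\mathcal M\big).$$
This set consists of $O(1+N/m)$ intervals. For large $K$, its length is at most $2k^2d_x^{3/2}\Delta\le(K/22)^k\Delta\le(\mu q/22)^k$. We require output $0$ on the points with $z(x)\in\mathcal M$.

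*Points with $z(x)\in\mathcal M$ that were not discarded.* Apply Lemma 6 to their values $\Gamma z(x)$, with $\mathcal U:=\Gamma\mathcal M$. Each occupied cell has load $1$. The length of $\mathcal U$ is $O(N^{2-1/d_x}\log N)$, whereas

$$(\mu q/22)^k\ge\Big(\frac N{22k^2\log N}\Big)^k\ge N^{2-1/(2d_x)}.$$

Indeed, the base is at least $N^{1-1/(4d_x)}$ if $k\le2/\eta$, and at least $N^\eta$ otherwise. We require output $0$ on the points with $z(x)\notin\mathcal M$.

*Discarded points.* Two STEP neurons in the first layer isolate each such point and correct its remaining error. One ID neuron per layer carries the correction to the output.

The first two networks can be given the same widths, and $z$ is absorbed into the first layer. By (3), the sum has $O(\Phi)$ parameters. Its widths do not depend on the dataset. ∎

## 6 Counting argument for proof of Theorem 2

We use two lemmas about general $\sigma$ networks with at most $L$ hidden layers and at most $W$ parameters, where $\sigma$ has $p$ pieces. Both are proved in Appendix C.

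**Lemma 8.** *If the input is scalar and $W\ge k=\lceil L/2\rceil$, then the network has at most $(ep^2W/k)^k$ affine pieces.*

**Lemma 9.** *Let $W,L\le N$, and fix $n$ tests $(x_i,c_i)\in\mathbb R^{d_x}\times\mathbb R$. Over all graphs and parameters, at most $n^WN^{O(WL)}$ vectors $(\operatorname{sign}(f(x_i)-c_i))_i$ without zero entries occur.*

It is essential that the exponent of $n$ is $W$ rather than $WL$, since we will take $n\approx\Delta$.

**Proof of Theorem 2.** Let $W$ be the least number such that every admissible dataset is fitted, with error below $1/2$, by some network with at most $W$ parameters. Some dataset needs exactly $W$ parameters, so it suffices to show $W=\Omega(\Phi)$. We may assume $W\le N/8$.

*Cost of the labels.* Fix a $\Delta$-separated set of inputs. Its $C^N$ labelings give distinct sign vectors on the at most $N^2$ tests $(x,c+1/2)$ with $c\in[C-1]$. Lemma 9 gives

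$$W=\Omega(M\log C/k).\tag{4}$$

In particular, $W\ge k$.

Suppose that $\Delta\le4N$. Then $\rho\le k(4N)^{1/k}=O(M/k)$, as one checks separately for $k\le1/\eta$ and $k>1/\eta$. Since $M\log(1+\rho/M)\le2\rho$, (4) completes the proof in this case.

*Cost of the separation.* Now let $\Delta>4N$, and put
$$H:=\lfloor\Delta/2\rfloor,\qquad n:=\lfloor N/2\rfloor,\qquad c_1:=ep^2,\qquad P:=(c_1W/k)^k.$$
For each $n$-element set $A\subset[H]$, place label $0$ at $2a$ and label $1$ at $2a+1$ for all $a\in A$, on the first coordinate axis. If $N$ is odd, add one more point of $[2H]$ with any label. This dataset is $\Delta$-separated.

Choose a network that fits it. After a small change of the output bias, the network avoids the value $1/2$ on $[2H]$. Say that $f$ *cuts* $a$ if $f(2a)<1/2<f(2a+1)$. The chosen network cuts every element of $A$.

If $f$ cuts $a$, consider the last point of $[2a,2a+1]$ at which $f=1/2$. The piece immediately to its right is strictly increasing, so it takes the value $1/2$ only there. Distinct cuts thus give distinct pieces, and $f$ has at most $P$ cuts by Lemma 8.

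The set of cuts is determined by the signs of $f-1/2$ on $[2H]$. Lemma 9 therefore gives

$$\binom Hn\le(2H)^WN^{O(Wk)}\binom{\lfloor P\rfloor}n.$$

If $P<H$, the ratio of the two binomial coefficients is at least $(H/P)^n$. Taking logarithms,

$$(n-W)\log(H/P)\le W\log(2P)+O(Wk\log N)=O(Wk\log N).$$

This is also true when $P\ge H$. We have $n-W\ge N/4$. Since $H\ge\Delta/4$ and $k\ge2$, we also have $H/P\ge(\rho/(2c_1W))^k$. Hence $M\log(\rho/(2c_1W))\le c_2W$ for some constant $c_2>0$. With $t:=W/M$, this yields

$$1+\rho/M\le1+2c_1t\,2^{c_2t}\le2^{(3c_1+c_2)t}.$$

Thus $M\log(1+\rho/M)=O(W)$. Together with (4), this proves the theorem. ∎

## 7 Conclusion

Formula (1) gives the optimal number of parameters for memorizing separated data with piecewise linear networks of a given depth. Sub-linear memorization begins at three hidden layers, and the separation determines how many more are needed. It remains open whether smooth activation functions such as tanh obey the same depth threshold.

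## Appendix A. Proof of Lemma 5

Draw $g$ uniformly from $[0,1]^{d_x}$. Almost surely, $z$ is injective on $\mathcal X$. Let $n_x(\gamma)$ be the number of $x'\in\mathcal X\setminus\{x\}$ with $|z(x)-z(x')|<\gamma$. We first prove a covering estimate of Vitali type.

**Lemma 10.** *For $0<\gamma\le\beta\le1$ and $t\ge0$,*
$$\mathbb E\big[n_x(\gamma)\,\mathbf 1[n_x(\beta)\le t]\big]\le9d_x\,t\gamma/\beta.$$

*Proof.* The left side is at most $t$, so we may assume $\gamma\le\beta/3$. Assign each $x'\ne x$ to a coordinate $i$ with $|x_i-x_i'|\ge1$. Fix $i$, and condition on the other coordinates of $g$.

For $x'$ assigned to $i$, the inequality $|z(x)-z(x')|<\gamma$ says that $g_i$ lies in an interval $J_{x'}(\gamma)$. This interval has length $2\gamma/|x_i-x_i'|$, and its center does not depend on $\gamma$. Let $E$ be the set of $g_i\in[0,1]$ for which $n_x(\beta)\le t$. Keep only those $x'$ for which $J_{x'}(\gamma)$ meets $E$, since the others contribute nothing.

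Suppose that several kept intervals $J_{x'}(\beta/3)$ share a point. The shortest of them lies inside all the corresponding intervals $J_{x'}(\beta)$, and it contains a point of $E$. There are therefore at most $t$ of them.

All kept intervals $J_{x'}(\beta/3)$ lie in $[-1,2]$, so their lengths sum to at most $3t$. Hence the lengths of the kept intervals $J_{x'}(\gamma)$ sum to at most $9t\gamma/\beta$. Summing over $i$ proves the lemma. ∎

Call $[a/k^2,(a+1)/k^2)$ a *fine cell*, and measure its load after scaling by $k^2$. Call $x$ *dense* if $n_x(1)>m$. Let $\mathcal M$ be the union of the cells that contain the image of a dense point or a fine cell of load above $b$.

**Size of $\mathcal M$.** A cell with a dense point holds, together with its two neighbors, more than $m$ points. There are at most $3N/m$ such cells.

Now consider a fine cell $I$ with load above $b$ and no dense point. If it holds $n$ points, then $n-1\ge b/2$ or $s_I>b/2$.

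- In the first case, its points contribute at least $n(n-1)\ge b^2/4$ to $\sum_xn_x(k^{-2})\mathbf 1[n_x(1)\le m]$. By Lemma 10, the expected number of such fine cells is at most $36d_xNm/(kb)^2=O(N/m)$.
- In the second case, one of its points has $n_x(2^{-\lfloor b/2\rfloor}k^{-2})\ge1$. The expected number of such fine cells is at most
$$9d_xNm\,2^{-\lfloor b/2\rfloor}/k^2\le9d_x(N/m)\,b^22^{-\lfloor b/2\rfloor}=O(N/m).$$

Both estimates use $m\le kb$.

**Total load.** Let $\bar n_I$ count the points in a fine cell $I$ and its two neighbors, so that $\sum_I\bar n_I\le3N$. For each integer $s$ with $\bar n_I\le s<s_I$, some point $x$ projected into $I$ has $n_x(2^{-s}k^{-2})\ge1$ and $n_x(k^{-2})\le s$. Lemma 10 with $\beta=k^{-2}$ gives

$$\mathbb E\sum_Is_I\le3N+9d_xN\sum_{s\ge0}s2^{-s}=O(N).$$

**Discarded points.** We have $\mathbb P(|z(x)-z(x')|<\gamma)\le2\gamma/\|x-x'\|_\infty$. A cube of radius $R\ge1$ contains at most $(3R)^{d_x}$ points of $\mathcal X$. The $j$-th nearest neighbor of $x$ is thus at $\ell_\infty$ distance at least $j^{1/d_x}/3$, and

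$$\mathbb E\,n_x(1/\Gamma)\le\frac6\Gamma\sum_{j=1}^Nj^{-1/d_x}=O(1/m).$$

Discard all $x$ with $n_x(1/\Gamma)\ge1$. Their expected number is $O(N/m)$.

By Markov's inequality, some $g$ satisfies all four expectation bounds up to a factor of $8$. ∎

## Appendix B. Proof of Lemma 6

### B.1 Random words

Let $(\omega_i)_{i\in\mathbb Z_R}$ be independent letters with a common distribution $\pi$. A *request* is a set $E\subset\mathbb Z_R$ with $|E|\le\log N$, together with sets of letters $(\Sigma_i)_{i\in E}$ such that $\prod_{i\in E}\pi(\Sigma_i)\ge N^{-\eta/4}$. It is *served* if some integer $0\le t\le R/2-1$ satisfies $\omega_{i+t}\in\Sigma_i$ for all $i\in E$.

**Lemma 11.** *Let $N$ be large and $R\ge N^{\eta/2}$. Any fixed family of at most $2^{\log^3N}$ requests is served simultaneously with probability at least $3/4$.*

*Proof.* A translate of $E$ meets at most $|E|^2$ translates, including itself. We can thus greedily choose at least $\lfloor R/2\rfloor/\log^2N$ admissible shifts with disjoint translates. These succeed independently, each with probability at least $N^{-\eta/4}$. A request therefore fails with probability at most $\exp(-N^{\eta/5})$. Apply the union bound. ∎

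### B.2 Sizes and groups

Let $n$ be the largest power of two with $n\le k/2$. Then $n\ge\lceil k/4\rceil$, so $m\le nb$. Let $r$ be the largest power of two with $r\le\min\{n,\log N\}$, and put
$$\ell:=n/r,\qquad h:=k-\ell\ge k/2.$$
If $\ell>1$, then $2r>\log N$. In all cases, therefore, $\ell-1\le k/\log N$ and $q^{\ell-1}\le2^k$.

For $2\le j\le h$, define

$$w_j:=\min\Big\{\log N,\frac k{k-j}\Big\},\qquad q_j:=\lceil q/w_j\rceil,\qquad R_j:=\mu^2q_j.$$

Also put $q_*:=\lceil q/r^2\rceil$ and $T:=\mu^2q_*$. By (2), the numbers $R_j$ and $6T$ lie in $[N^{\eta/2},N^2]$.

Set $U_h:=T$, $U_{j-1}:=R_jU_j$ and $U:=U_1$. Since $\prod_jw_j\le k^k/k!\le e^k$ and $r^2\le4^k$,

$$U\ge\frac{\mu^{2h}q^h}{(4e)^k}\ge\frac{\mu^kq^{k-1}}{(8e)^k}\ge\frac1q\Big(\frac{\mu q}{22}\Big)^k.\tag{5}$$

Cut $\mathcal U$ at integers into intervals of length at most $U/2$. By (5), $G+O(q)$ intervals suffice. Cut these further, greedily from the left, into *groups* of load at most $m$. Two consecutive groups in the same interval have total load above $m$. There are thus $O(G+q+V/m)$ groups.

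An integer $a\in[U]$ is determined by its *digits* $\delta_j(a):=\lfloor a/U_j\rfloor\bmod R_j$, for $2\le j\le h$, and its *residue* $a\bmod T$.

### B.3 Choosing the tables

We make the following choices in order.

**Sparse digits.** There are sets $S_j\subset\mathbb Z_{R_j}$ with $|S_j|\le2q_j$ such that every set of at most $m$ elements can be moved into $S_j$ by a shift $0\le t\le R_j/2-1$.

Indeed, if $\mu=1$, take $S_j=\mathbb Z_{R_j}$. Otherwise, (2) gives $m\le\log N$ and $\mu^{-2m}\ge N^{-\eta/4}$. Include each element independently with probability $\mu^{-2}$. Then apply Lemma 11 to the at most $(R_j+1)^m$ requests, and Markov's inequality to $|S_j|$.

For a group $I$, consider the at most $m$ integers $a-\min I$ for which the cell $[a,a+1)\subset I$ is occupied. We choose $t_I=\sum_{j=2}^ht_jU_j$, with $0\le t_j\le R_j/2-1$, so that

$$\delta_j(a-\min I+t_I)\in S_j\quad\text{for all such }a\text{ and all }j.\tag{6}$$

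To do this, choose $t_h,t_{h-1},\dots,t_2$ in turn. Adding $t_jU_j$ shifts the $j$-th digits by $t_j$ modulo $R_j$ and preserves all less significant digits. Since $t_I\le U/2$, the shifted integers lie in $[U]$.

From now on, the digits and residue of an occupied cell are those of $a-\min I+t_I$.

**Keys and batches.** Choose tables $\phi_{j,0}:S_j\to[N^3]$ independently and uniformly. The *key* of a cell is its residue plus $v_0:=\sum_j\phi_{j,0}(\delta_j)$.

Two cells of a group with the same digits have different keys. Two cells with different digits have the same key with probability at most $N^{-3}$. We can therefore fix tables for which keys are distinct within every group.

List the occupied cells of each group by increasing key. Divide the list into *batches*, closing a batch as soon as its load reaches $b$. A batch has at most $b\le\log N$ cells and load below $2b$. Since $m\le nb$, each group has at most $n$ batches.

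**Addresses.** Let $J:=\lceil4/\eta\rceil$. For $1\le i\le J$, choose tables $\phi_{j,i}:S_j\to[T]$ independently and uniformly. Start from $v_i=0$, and for $j=2,\dots,h$ update

$$v_i\leftarrow v_i-T\,\mathbf 1[v_i\ge T]+\phi_{j,i}(\delta_j).\tag{7}$$

Then $v_i\in[2T]$ and $v_i\equiv\sum_j\phi_{j,i}(\delta_j)\pmod T$. The $i$-th *address* of a cell is its residue plus $v_i$. It lies in $[3T]$.

As with keys, two cells of a batch share their $i$-th address with probability at most $1/T$. A batch thus has a collision for every $i$ with probability at most $(b^2/T)^J\le N^{-\eta J/2}\le N^{-2}$. There are at most $N$ batches in total. We can therefore fix the tables and assign to each batch an index $i$ for which its addresses are distinct.

**Dictionary.** Draw a random function $[0,1)\to[C]$ as follows. For each $s\ge0$, with probability $4^{-s}/(2\mu^2)$, divide $[0,1)$ into $2^s$ equal half-open subintervals and give them independent uniform labels. With the remaining probability, use the zero function. The expected number of subintervals that receive random labels is $\mu^{-2}$.

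Let $I$ be an occupied cell with $n_I$ points. At level $s=s_I$, their fractional parts lie in distinct subintervals. The random function thus gives all of them their correct labels with probability at least
$$\frac{4^{-s_I}C^{-n_I}}{2\mu^2}\ge\frac{(4C)^{-(n_I+s_I)}}{\mu^2}.$$
Over a batch, the product of these probabilities is at least $(4C)^{-2b}\mu^{-2b}\ge N^{-\eta/4}$. Each batch, placed at its assigned addresses, is therefore a request in $\mathbb Z_{6T}$.

Concatenate $6T$ independent random functions, and extend the result by zero to a function $D$ on $\mathbb R$. By Lemma 11 and Markov's inequality, we can fix $D$ so that it has at most $24q_*$ jumps and each batch has a shift $\tau\in[3T]$ with

$$D\big(\text{address of the cell of }z+\tau+(z-\lfloor z\rfloor)\big)=y(z)\tag{8}$$

for all of its points $z$. No wrap-around occurs, since both the address and $\tau$ are below $3T$. Write $D(t)=\sum_\xi c_\xi\mathbf 1[t\ge\xi]$, where $\xi$ ranges over the jumps.

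**Records.** Each batch gets a *record* consisting of $J$ triples $(\kappa^-,\kappa^+,\tau)$. The triple at its assigned index holds its smallest key, its largest key plus one, and its shift. The other triples are zero. Pad each group with zero records until it has $n$ records.

All entries lie in $[N^5]$. A record can thus be written with $A=O(1)$ digits in base $B:=\lfloor N^{\eta/2}\rfloor$. We store a group's records in $A$ integers of $n$ digits each, called *words*. The $a$-th word lists the $a$-th digits of the $n$ records.

### B.4 Implementing the network

*Stage* $j$, for $1\le j\le k$, is hidden layer $2j-1$. The layers between stages consist of ID neurons, called *registers*, and some STEP neurons specified below. Each stage copies the registers using ID neurons. A new register can thus be any affine function of the old registers and the STEP neurons of that stage.

**Loading (stage 1).** Place thresholds at the endpoints of all groups. On a group $I$, load $u:=z-\min I+t_I$ and the $A$ words of $I$. Outside $\mathcal U$, let all words be zero. Initialize $v_0,\dots,v_J$ to zero.

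**Removing digits (stages $2,\dots,h$).** Before stage $j$, the register $u$ equals $(z-\min I+t_I)\bmod U_{j-1}$ for $z\in\mathcal Z\cap I$. For each $\delta\in S_j$, we use the neurons $\mathbf 1[u\ge\delta U_j]$ and $\mathbf 1[u\ge(\delta+1)U_j]$. Their difference indicates whether $\delta_j=\delta$.

By (6), every function of $\delta_j$ is a linear combination of these neurons on $\mathcal Z$. We subtract $\delta_jU_j$ from $u$, add $\phi_{j,0}(\delta_j)$ to $v_0$, and perform (7) with $J$ more STEP neurons.

After stage $h$, the integer part of $u$ is the residue of the cell of $z$, and its fractional part is that of $z$.

**Splitting words (in parallel).** The leading digit of a $t$-digit word $X$ is $\sum_{i=1}^{B-1}\mathbf 1[X\ge iB^{t-1}]$. One stage with $O(B)$ neurons can therefore remove it and append it to another register.

We run phases $i=1,\dots,\log r$. Phase $i$ lasts $n/2^i$ stages and splits every current word into two halves. All phases together take $n-\ell$ stages and leave $Ar$ words of $\ell$ digits.

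Schedule the phases to end at stage $h$ if $\ell=1$, and at stage $h-1$ otherwise. They then begin at stage $k-n+1$ or $k-n$, respectively. This is at least $2$, because $n\le k/2$ and $\ell>1$ implies $k\ge4$.

If stage $j$ belongs to phase $i$, at most $2n/2^i$ stages follow it. Hence $2^i\le k/(k-j)$. Also $2^i\le r\le\log N$, so $2^i\le w_j$. Similarly, $r=n/(k-h)\le w_h$ when $h\ge2$. Every stage $2\le j\le h$ therefore handles $O(w_j)$ registers.

**Reading the dictionary (stages $h+1,\dots,k$).** Each of these $\ell$ stages processes $r$ records. If $\ell=1$, the words are already the digits of these records. Otherwise, the preceding stage removes one leading digit from each word. In both cases, the entries of the $r$ records are affine functions of the preceding stage.

Consider the triple $(\kappa^-,\kappa^+,\tau)$ at index $i$ of one such record. In the layer just before the current stage, we place two STEP neurons whose difference is

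$$\chi:=\mathbf 1[u+v_0\ge\kappa^-]-\mathbf 1[u+v_0\ge\kappa^+]\in\{0,1\}.$$

The current stage adds the following quantity to a running total:

$$\sum_\xi c_\xi\,\mathbf 1\big[u+v_i+\tau-\Lambda(1-\chi)\ge\xi\big].$$

For a sufficiently large number $\Lambda$, this equals $\chi\,D(u+v_i+\tau)$ on the finite set $\mathcal Z\cup\mathcal Z_0$. The final total is the output of the network.

For $z\in\mathcal Z$, the key ranges of the batches in its group are disjoint. Exactly one triple has $\chi=1$, namely the one assigned to the batch of $z$. By (8), the output is $y(z)$. For $z\in\mathcal Z_0$, all triples are zero, so every $\chi$ vanishes and the output is $0$.

**Number of parameters.** Every weight enters or leaves a stage. The widths are bounded as follows, where the last column uses $B\log^2N\le q$.

| Stage | Width | Adjacent widths | Parameters |
|---|---|---|---|
| $1$ | $O(G+q+V/m)$ | $O(1)$ | $O(G+q+V/m)$ |
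| $2\le j\le h$ | $O(q_j+w_jB)$ | $O(w_j)$ | $O(q)$ |
| $h<j\le k$ | $O(rq_*+rB)$ | $O(r)$ | $O(q)$ |

The total is $O(G+V/m+kq)$. Padding each layer to its bound with unused neurons makes the widths depend only on the stated quantities. ∎

## Appendix C. Proofs of lemmas for Theorem 2

### C.1 Proof of Lemma 8

Neurons that are not reachable from the input are constant and can be ignored. A sum has at most as many pieces as its terms have in total, and applying $\sigma$ multiplies the number of pieces by at most $p$. By induction, a non-constant output has at most $p^{2k}$ times as many pieces as there are input-output paths.

Consider a path through hidden neurons $v_1,\dots,v_t$, where $t\le2k$, and let $v_{t+1}$ be the output. Take the edges $v_1v_2,v_3v_4,\dots$. This set has $\lceil t/2\rceil\le k$ elements. It determines the vertices of the path, and hence the path itself, since the graph is acyclic. There are thus at most $\sum_{i\le k}\binom Wi\le(eW/k)^k$ paths. ∎

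### C.2 Proof of Lemma 9

We use two classical facts about real polynomials of degree at most $D$ in $W$ variables.

- Any $s\ge W$ of them attain at most $2(2esD/W)^W$ sign vectors without zero entries (Warren, 1968, in the form stated by Bartlett et al., 2019).
- The common zero set of any family of them has at most $(2D)^W$ connected components (Milnor, 1964).

There are $N^{O(W)}$ graphs, so we may fix one. Its parameters form a vector $\theta\in\mathbb R^W$, with unused coordinates added if necessary.

To each test $(x,c)$, associate at most $pW$ *quantities*. These are $f_\theta(x)-c$ and the differences between each hidden pre-activation at $x$ and each breakpoint of $\sigma$. Call $\theta$ *generic* if no quantity of any test vanishes.

Every sign vector counted in the lemma is attained at a generic $\theta$. To see this, perturb the biases slightly in topological order and use continuity. Choose one generic *representative* for each sign vector.

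For a representative $\theta$ and each test, freeze every neuron in its current affine piece. Each quantity becomes a polynomial of degree at most $L+1$ in the parameters. Multiply it by $\pm1$ so that it is positive at $\theta$, and call the resulting family $\mathcal Q_\theta$. If all members of $\mathcal Q_\theta$ are positive at $\theta'$, induction along the graph shows that $\theta'$ uses the same pieces as $\theta$. In particular, it gives the same sign vector.

For each $Q$ in the finite set $\bigcup_\theta\mathcal Q_\theta$, choose $\varepsilon_Q>0$ so that:

1. $Q(\theta)>\varepsilon_Q$ for every representative $\theta$ with $Q\in\mathcal Q_\theta$;
2. no $W+1$ of the equations $Q=\varepsilon_Q$ have a common solution.

Almost every sufficiently small choice works, because a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has an image of measure zero.

Let $F_\theta$ be the set on which $Q\ge\varepsilon_Q$ for all $Q\in\mathcal Q_\theta$. It contains $\theta$. Choose a point $\theta^*\in F_\theta$ at which the set $\mathcal I$ of tight constraints is as large as possible. Then $|\mathcal I|\le W$. Let $V_{\mathcal I}$ be the set on which $Q=\varepsilon_Q$ for all $Q\in\mathcal I$.

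The set $F_\theta\cap V_{\mathcal I}$ is closed. By maximality, all other constraints are strict on it, so it is also open in $V_{\mathcal I}$. It therefore contains the whole component of $V_{\mathcal I}$ through $\theta^*$. Consequently, the sign vector is determined by $\mathcal I$ and one of at most $(2L+2)^W$ components.

It remains to count the possible sets $\mathcal I$. Their members come from at most $W$ tests, and a $W$-tuple containing these tests can be chosen in at most $n^W$ ways.

Fix such a tuple, and reveal the signs of its quantities one layer at a time. Given the signs in earlier layers, the quantities of the next layer are at most $pW^2$ fixed polynomials of degree at most $L+1$. By Warren's bound, there are at most

$$\big(2(2epW(L+1))^W\big)^{L+1}=N^{O(WL)}$$

possibilities for all these signs. The signs determine the at most $pW^2$ members of $\mathcal Q_\theta$ that come from the chosen tests. Among these members, $\mathcal I$ can be chosen in at most $(pW^2+1)^W$ ways.

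Multiplying the counts gives $n^WN^{O(WL)}$. ∎
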